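# Deep Extended Hazard Models for Longitudinal Covariates Observed at Random Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

With longitudinal covariates, the extended hazard (EH) and accelerated failure time (AFT) models run on a clock that integrates a subject's whole covariate history. That history is seen only at occasional visits, so the usual analysis adds a model for the trajectories. We show that no such model is needed when visits follow a noninformative Poisson process of known rate $\nu\ge1$, and we determine how many visits are required. Let both risk functions be composite Hölder functions with regression rate $r_n=n^{-1/(2+\gamma)}$, and let the baseline hazard be $\beta$-Hölder with $\beta\ge\max(2,1/\gamma)$. Over all trajectory distributions, the minimax $L^2$ rate for the survival function is, up to logarithmic factors,
$$r_n+(n\nu)^{-1/4}+\nu^{-\beta/2}.$$
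A neural network estimator, defined by a finite search, attains it. For fixed $\nu$ the rate is $(\log n)^{-\beta+o(1)}$. The AFT submodel then also has a logarithmic rate, whereas the Cox submodel has a polynomial one. For baselines analytic on a disc containing the range of the clock, an order of $\log n$ visits per subject is necessary and sufficient for a polynomial rate.

## 1 Introduction

Many survival studies follow covariates that change over time, such as a patient's blood pressure or the load on a machine. These covariates are seldom monitored continuously. They are read at a few visits, often with error, and the readings stop when the subject fails or is censored. The hazard therefore depends on values that were never recorded.

The difficulty is greatest when exposure accumulates. In the AFT model with time-dependent covariates [7], and in the EH model [5, 8, 18] that contains it and the Cox model, each subject ages according to an integral of the entire past trajectory. The established remedy is joint modeling [17, 18, 23], which reconstructs the trajectory from a mixed-effects model. For the Cox model, distributional assumptions on the random effects can be removed [19], and kernel weighting avoids a trajectory model altogether [3, 16]. Kernel methods rely on a nearby visit being a good substitute for the current covariate value. No single visit can substitute for an integral over the past.

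Deep learning has made the risk functions of these models flexible [11]. Zhong, Mueller and Wang [25] introduced the Deep Extended Hazard (DeepEH) model for time-invariant features and gave a convergence rate $r_n\log^2n$ governed by intrinsic dimension. They asked which assumptions of classical survival models are worth keeping, and they left longitudinal covariates open. To our knowledge, no consistent estimator that dispenses with a trajectory model has been available for the EH or AFT model under sparse visits, even with linear risk functions.

In this paper, we construct such an estimator for noninformative Poisson visits of known rate $\nu$. The trajectories may be arbitrarily rough, they may be internal to the subject, and censoring may depend on their unobserved values. The estimator never imputes a trajectory. It compares candidate models through a statistic made only of integrals along the path, and it estimates those integrals without bias.

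We also prove matching lower bounds, summarized in Table 1. They describe a transition from sparse to dense observation, in the spirit of [24] for functional data. They also bear on the choice between the Cox and AFT models. With a bounded visit rate and a finitely smooth baseline, the Cox model can be learned at a polynomial rate and the AFT model cannot.

**Table 1:** Minimax rates under (A1)–(A5), up to logarithmic factors. Here $r_{n,\nu}=r_n+(n\nu)^{-1/4}$.

| Model and baseline | Minimax rate | Visit rate needed for a polynomial rate |
|---|---|---|
| Cox, $\beta$-Hölder | $r_{n,\nu}$ | bounded |
| EH, exponential type | $r_{n,\nu}$ | bounded |
| EH, analytic on a disc | $r_{n,\nu}$ if $\nu\ge C_0\log n$; $n^{-o(1)}$ if $\nu=o(\log n)$ | order $\log n$ |
| EH, $\beta$-Hölder | $r_{n,\nu}+\nu^{-\beta/2}$ | a power of $n$ |

Several of our tools come from elsewhere. Unbiased Poisson products originate in Monte Carlo integration [2, 22]. Related corrections for noisy covariates appear in [4, 10, 15], and estimation by pairwise comparison is developed in [1]. Polynomial approximation paired with moment matching goes back to [13], and the resolution $(\nu\log n)^{-1/2}$ found below also occurs for binomial mixtures [21]. Gusev et al. [9] study a complementary question: how well the output of a given path-driven network can be recovered from a few observations of one path.

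## 2 Background

Follow-up takes place on $[0,1]$. A subject has an observed time $O\in(0,1]$, an event indicator $\Delta$, and a counting process $N(t)=\Delta 1(O\le t)$.

### 2.1 Extended Hazard Model with Longitudinal Covariates

For a trajectory $X(t)\in[0,1]^p$, replacing the linear predictors of [18] by unknown functions gives the hazard
$$\lambda_0\Big(\int_0^te^{h_1(X(s))}ds\Big)\,e^{h_2(X(t))}.\tag{1}$$
We call the inner integral the *clock*. A constant trajectory gives the DeepEH model of [25]. The Cox submodel is $h_1=0$ and the AFT submodel is $h_1=h_2$.

### 2.2 Exact and Noisy Readings

Let $\mu_t$ be the subject-specific distribution of a reading taken at time $t$. It is a random probability measure on $[0,1]^p$, and we write $\mu_tf=\int f\,d\mu_t$. For $\theta=(\lambda,h_1,h_2)$, put $f=e^{h_1}$, $g=e^{h_2}$, and
$$U_\theta(t)=\int_0^t\mu_sf\,ds,\qquad \lambda_\theta(t)=\lambda(U_\theta(t))\,\mu_tg,\qquad \Lambda_\theta(t)=\int_0^t\lambda_\theta(s)ds.\tag{2}$$
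The survival function is $S_\theta=\exp(-\Lambda_\theta)$, a function of $t$ and of the path $\mu$. For internal covariates it is a transform of the cumulative hazard rather than a conditional probability.

*Exact readings* correspond to $\mu_t=\delta_{X(t)}$, and then (2) is (1). Model (2) also contains the classical linear model with readings $X(t)+e$, where the bounded error $e$ has a fixed unknown distribution. Indeed, a linear predictor $b^\top X(t)$ corresponds to $h(w)=b^\top w-\log\mathbb Ee^{b^\top e}$. For nonlinear risk functions and noisy readings, (2) assumes that the hazard responds to the mean values of $f$ and $g$. No deconvolution is attempted.

### 2.3 Function Classes

As in [14, 25], let $\mathcal H$ consist of compositions $\phi_L\circ\cdots\circ\phi_0$ on $[0,1]^p$. Here $\phi_l$ maps a cube in $[-B,B]^{p_l}$ to a cube in $[-B,B]^{p_{l+1}}$, with $p_0=p$, $p_{L+1}=1$ and $B\ge1$. Each coordinate of $\phi_l$ depends on at most $p_l^*$ arguments and has $\alpha_l$-Hölder norm at most $B$. Define
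$$\gamma=\max_{0\le l\le L}\frac{p_l^*}{\alpha_l\prod_{i>l}(\alpha_i\wedge1)},\qquad r_n=n^{-1/(2+\gamma)},\qquad r_{n,\nu}=r_n+(n\nu)^{-1/4}.$$

The clock takes values in $[0,F]$, where $F=e^B$. Fix $B_0>0$ and $R>F$. We consider three classes of baselines, all nonnegative on $[0,F]$:

- $\mathcal B_\beta$: functions whose $\beta$-Hölder norm on $[0,F]$ is at most $B_0$.
- $\mathcal B_{\rm an}$: functions analytic and bounded by $B_0$ on the disc $|z|<R$.
- $\mathcal B_{\exp}$: entire functions with $|\lambda^{(j)}(0)|\le B_0R^j$ for all $j$. This class contains Gompertz–Makeham hazards with suitably bounded parameters.

## 3 Methods

### 3.1 Estimation without a Trajectory Model

**Comparing two models.** Suppose first that the path is known. Let $\rho(t)=1-t$ and $D=\Lambda_{\tilde\theta}-\Lambda_\theta$, and define
$$\psi(\theta,\tilde\theta)=\int_0^O\rho D\,\Big\{dN-\tfrac12d\Lambda_\theta-\tfrac12d\Lambda_{\tilde\theta}\Big\}.$$
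This statistic is antisymmetric. If $\tilde\theta$ is the truth, its mean is half the expectation of
$$\int_0^O\rho D\,dD=\tfrac12\rho(O)D(O)^2+\tfrac12\int_0^OD^2dt.\tag{3}$$
It therefore favors the truth, whatever the distributions of the trajectory and the censoring time. Unlike a likelihood, it does not involve the covariate value at the event time.

With $I(\theta)=\Lambda_\theta(O)$ and $J(\theta,\tilde\theta)=\int_0^O\rho\Lambda_\theta\,d\Lambda_{\tilde\theta}$, we have
$$\psi(\theta,\tilde\theta)=\Delta\rho(O)\{I(\tilde\theta)-I(\theta)\}-\tfrac12\{J(\tilde\theta,\tilde\theta)+J(\tilde\theta,\theta)-J(\theta,\tilde\theta)-J(\theta,\theta)\}.\tag{4}$$

**Removing the unobserved clock.** Suppose the subject has visits $t_1<\dots<t_V\le O$ with readings $W_1,\dots,W_V$. Put $a_i=f(W_i)/\nu$ and $b_i=g(W_i)/\nu$, and define $\tilde a_i,\tilde b_i$ from $\tilde\theta$ in the same way. Substituting $\sum a_i$ for the clock would be biased, because $\lambda$ is nonlinear. We instead replace each translation $e^{a_i\partial}$ by the differential operator $1+a_i\partial$:
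$$\hat I(\theta)=\sum_jb_j\Big[\prod_{i<j}(1+a_i\partial)\,\lambda\Big](0),$$
$$\hat J(\theta,\tilde\theta)=\sum_{j<k}\rho(t_k)\,b_j\tilde b_k\Big[\prod_{i<j}(1+a_i\partial_1+\tilde a_i\partial_2)\prod_{j<i<k}(1+\tilde a_i\partial_2)\ \lambda\otimes\tilde\lambda\Big](0,0).$$
Here $(\lambda\otimes\tilde\lambda)(u_1,u_2)=\lambda(u_1)\tilde\lambda(u_2)$. For algebraic or trigonometric polynomials $\lambda$ and $\tilde\lambda$, these statistics are exactly unbiased along every path (Lemma 1). Let $\hat\psi$ be (4) with $\hat I,\hat J$ in place of $I,J$.

In the Cox submodel the clock is known. There we use $\hat I=\sum_jb_j\lambda(t_j)$ and $\hat J=\sum_{j<k}\rho(t_k)b_j\tilde b_k\lambda(t_j)\tilde\lambda(t_k)$.

**Candidate networks.** By Lemma 5 and the proof of Theorem 1 in [14], for each $j\ge0$ there is a finite set $\mathcal G_j$ of sparse ReLU networks with two properties: every $h\in\mathcal H$ is within uniform distance $2^{-j}$ of $\mathcal G_j$, and $\log|\mathcal G_j|\le C2^{j\gamma}(j+1)^3$. We clip their outputs to $[-B,B]$. With $j_n=\lceil\log_2(1/r_n)\rceil$, we keep the networks that can be compressed to every coarser level:
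$$\mathcal G=\{h\in\mathcal G_{j_n}:\ \operatorname{dist}_\infty(h,\mathcal G_j)\le2^{1-j}\text{ for all }j\le j_n\}.$$
By the triangle inequality, every $h\in\mathcal H$ is within $r_n$ of $\mathcal G$.

**Candidate baselines.** Take a minimal uniform $r_n$-net of the baseline class. Replace each element by an algebraic or trigonometric approximation of order $K$, as specified in the Appendix. If necessary, add a constant no larger than the approximation error to keep it nonnegative. Call the resulting set $\mathcal L$.

Let $\Theta_n=\mathcal L\times\mathcal G\times\mathcal G$, and let $\mathbb P_n$ denote the average over subjects. Our estimator is
$$\hat\theta\in\arg\min_{\theta\in\Theta_n}\ \max_{\tilde\theta\in\Theta_n}\mathbb P_n\hat\psi(\theta,\tilde\theta),\qquad \hat S=S_{\hat\theta}.\tag{5}$$
In the Cox submodel we fix $h_1=0$ and let $\mathcal L$ be the net itself.

### 3.2 Theoretical Analysis

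We observe $O$, $\Delta$ and the visits of $n$ independent and identically distributed subjects. The true parameter is $\theta_0=(\lambda_0,h_1,h_2)$, and $S=S_{\theta_0}$. Our assumptions are as follows.

(A1) For some filtration, $\mu$ is progressively measurable, $O$ is a stopping time, and $N(t)-\Lambda_{\theta_0}(t\wedge O)$ is a martingale.

(A2) Given $(\mu,O,\Delta)$, the pairs $(t_j,W_j)$ form a Poisson process on $[0,O]\times[0,1]^p$ with intensity $\nu\,dt\,\mu_t(dw)$. The rate $\nu\ge1$ is known and may depend on $n$.

(A3) $h_1,h_2\in\mathcal H$.

(A4) $\lambda_0$ belongs to $\mathcal B_{\exp}$, to $\mathcal B_{\rm an}$, or to $\mathcal B_\beta$ with $\beta\ge\max(2,1/\gamma)$.

(A5) $p\ge2$, $p_l^*\le\min(p_0,\dots,p_l)$ for all $l$, and $B,B_0$ are sufficiently large.

Assumption (A1) is the counting-process form of the hazard model with independent censoring. It does not restrict the distribution of the trajectories. Assumption (A2) says that visits are noninformative. The bound on $\beta$ in (A4) is implied by the smoothness conditions of [25]. Assumption (A5) is used only for lower bounds. We do not assume that $h_1$ and $h_2$ are identifiable.

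Errors are measured in the norm $\|D\|^2=\mathbb E\int_0^OD(t)^2dt$, with the expectation taken over a new subject. If $\mathbb P(O=1\mid\mu)$ is bounded below, this is equivalent to integrating over all of $[0,1]$. The risk is $\mathcal R(\hat S)=(\mathbb E\|\hat S-S\|^2)^{1/2}$. All bounds hold for sufficiently large $n$. Their constants do not depend on $n$, on $\nu$, or on the trajectory and censoring distributions.

**Theorem 1** *Suppose (A1)–(A4) hold with $\lambda_0\in\mathcal B_\beta$. For every $\nu\ge1$, the estimator (5) with algebraic polynomials of a suitable degree satisfies*
$$\mathcal R(\hat S)\lesssim(\log\log n/\log n)^{\beta}.$$
*For a fixed population, the uniform distance from $\hat\theta$ to the set of continuous triples $\theta$ with $\|\lambda_\theta-\lambda_{\theta_0}\|=0$ also tends to zero in probability.*

Thus one visit per subject on average is enough for consistency. The limit is the set of parameters that continuous monitoring could not distinguish from the truth. The next theorem gives the rates available with more visits or a more regular baseline.

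**Theorem 2** *Under (A1)–(A4), the estimator (5) with a suitable set $\mathcal L$ satisfies the following.*

*(a) If $\lambda_0\in\mathcal B_\beta$, then for any $1\le K\le\nu$,*
$$\mathcal R(\hat S)\lesssim K^{-\beta}+e^{CK^2/\nu}\,r_{n,\nu}\log^2n.$$
*In particular, $K=\sqrt\nu$ gives $\mathcal R(\hat S)\lesssim\nu^{-\beta/2}+r_{n,\nu}\log^2n$.*

*(b) If $\lambda_0\in\mathcal B_{\rm an}$ and $\nu\ge C_0\log n$ for a sufficiently large constant $C_0$, then $\mathcal R(\hat S)\lesssim r_{n,\nu}\log^2n$.*

*(c) If $\lambda_0\in\mathcal B_{\exp}$, or in the Cox submodel with $\lambda_0\in\mathcal B_\beta$, then $\mathcal R(\hat S)\lesssim r_{n,\nu}\log^2n$ for every $\nu\ge1$.*

Let $\mathfrak R(\mathcal B)$ be the infimum, over all estimators, of the largest risk over populations satisfying (A1)–(A3) with $\lambda_0\in\mathcal B$.

**Theorem 3** *Suppose (A1)–(A5) hold. Fix $\eta>0$ and put $\bar\nu=\nu\vee\log^{1+\eta}n$.*

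*(a) $\mathfrak R(\mathcal B)\gtrsim r_{n,\nu}$ for each of the three baseline classes, even within the Cox submodel.*

*(b) $\mathfrak R(\mathcal B_\beta)\gtrsim(\bar\nu\log n)^{-\beta/2}$.*

*(c) Fix an integer $q\ge0$. Consider the AFT submodel with $\lambda_0\in\mathcal B_\beta$, exact readings, censoring only at time 1, and trajectories whose first $q$ derivatives are bounded by one. Its minimax risk is at least a constant times $(\bar\nu^{2q+1}\log n)^{-(\beta+1)/2}$.*

*(d) If $\nu=o(\log n)$, then $\mathfrak R(\mathcal B_{\rm an})\ge n^{-o(1)}$.*

*These bounds remain true if only exact readings are allowed. As originally stated, (a)–(d) also remain true if the Poisson visits are replaced by any schedule with at most $\nu$ visits per subject, whose times may depend on that subject's earlier readings and on independent randomization.*

Theorems 2 and 3 give Table 1. For fixed $\nu$, Theorems 1 and 3(b) give
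$$\mathfrak R(\mathcal B_\beta)=(\log n)^{-\beta+o(1)}.$$
If $\nu\ge\log^{1+\eta}n$ and $\nu^{-\beta/2}\ge n^\eta r_{n,\nu}$, we may take $K=c\sqrt{\nu\log n}$ with $c$ small. This identifies the rate up to constants:
$$\mathfrak R(\mathcal B_\beta)\asymp(\nu\log n)^{-\beta/2}.$$

The three terms in the general rate have different sources. The term $r_n$ is the cost of learning the risk functions. The term $(n\nu)^{-1/4}$ arises when small differences between subjects are masked by fluctuations in their readings. The term $\nu^{-\beta/2}$ arises because the clock can be resolved only to about $\nu^{-1/2}$, which hides finer features of the baseline.

Over $\mathcal B_\beta$, the rate $r_n$ for time-invariant features is therefore attainable, up to logarithmic factors, exactly when
$$\nu\gtrsim n^{\max(2/\beta,\ 2-\gamma)/(2+\gamma)},$$
again up to logarithmic factors. The nine-variable example in [25] has $r_n=n^{-2/7}$. It needs about $n^{2/7}$ visits per subject when $\beta=2$, and about $n^{1/7}$ when $\beta\ge4$.

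These thresholds are not an artifact of Poisson sampling. Suppose each subject is scheduled for $m\ge C\log n$ visits at independent uniform times. Retaining a Poisson$(m/2)$ number of them reproduces (A2), except on an event of probability at most $ne^{-cm}$. The upper bounds then apply, and by Theorem 3 no adaptive schedule with $m$ visits improves the polynomial order of the risk.

## 4 Conclusion

Under noninformative Poisson visits, DeepEH can be learned from longitudinal data without any model for the trajectories. The cost of the accelerated clock depends on the baseline hazard. A polynomial rate needs a bounded visit rate for baselines of exponential type, a logarithmic one for analytic baselines, and a polynomial one for finitely smooth baselines.

Several limitations remain. The estimator is a finite search tuned to known function classes, and we make no claim about computation or empirical performance. Our rates concern the survival function rather than $h_1$ and $h_2$ separately. They are worst-case rates over trajectories. For smooth, exactly read trajectories, and for the AFT submodel, Theorem 3(c) shows that a polynomial rate still needs polynomially many visits, but we have not determined the exponents. Informative visit times are not covered.

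# Appendix

## A Proofs of Theorems

### A.1 Preliminary Lemmas

We use three facts about a Poisson process $\Pi$ with finite intensity measure $\pi$ [12].

- For bounded complex $\phi$, $\mathbb E\prod_{x\in\Pi}\{1+\phi(x)\}=\exp\int\phi\,d\pi$.
- The Mecke formula states that $\mathbb E\sum_{x\ne y\in\Pi}\Phi(x,y,\Pi\setminus\{x,y\})=\iint\mathbb E\Phi(x,y,\Pi)\,\pi(dx)\pi(dy)$ for integrable $\Phi$, and likewise for single points.
- The Poincaré inequality states that $\operatorname{Var}\Phi(\Pi)\le\mathbb E\int\{\Phi(\Pi\cup\{x\})-\Phi(\Pi)\}^2\pi(dx)$ for square-integrable $\Phi$.

**Lemma 1** *If $\lambda$ and $\tilde\lambda$ are algebraic or trigonometric polynomials, then $\mathbb E(\hat\psi\mid\mu,O,\Delta)=\psi$. In the Cox submodel this holds for all bounded baselines.*

*Proof.* Condition on $(\mu,O,\Delta)$. First let $\lambda(u)=e^{zu}$ and $\tilde\lambda(u)=e^{\tilde zu}$ with complex $z,\tilde z$. The $(j,k)$ term of $\hat J$ is
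$$\rho(t_k)b_j\tilde b_k\prod_{i\ne j,k}\{1+za_i1(t_i<t_j)+\tilde z\tilde a_i1(t_i<t_k)\}.$$
By the first two facts, the mean of $\hat J$ is
$$\iint_{s<t\le O}\rho(t)\,\mu_sg\,\mu_t\tilde g\ e^{zU_\theta(s)+\tilde zU_{\tilde\theta}(t)}\,ds\,dt=J(\theta,\tilde\theta).$$
Bilinearity gives the result for trigonometric polynomials. For algebraic polynomials, differentiate in $z$ and $\tilde z$ at zero. This is justified because the sum is entire in $(z,\tilde z)$ and bounded by $C^{V+1}$ on compact sets. The argument for $\hat I$ is the same with one distinguished point. The Cox case follows from the Mecke formula alone. ∎

Suppose that $\mathcal L$ lies in a space of algebraic or trigonometric polynomials that is closed under differentiation. Let $\|\cdot\|_*$ be a norm on this space with $\|1\|_*=1$ and $\sup_{[0,F]}|\phi|\lesssim\|\phi\|_*$. Consider the following conditions.

(S1) $\|\lambda\|_*+\|\lambda'\|_*+\|\lambda''\|_*\lesssim1$ on $\mathcal L$.

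(S2) $\log|\mathcal L|\lesssim r_n^{-\gamma}\log^3n$. For $0<u\le1$, the logarithm of the $u$-covering number of $\mathcal L$ in the norm $\|\phi\|_*+\|\phi'\|_*$ is $O(u^{-1}\log^3n)$.

(S3) There is a nondecreasing function $\mathcal E\ge1$ such that, whenever $|a_i|,|\tilde a_i|\le F/\nu$,
$$\Big|\Big[\prod_{i\le v}(1+a_i\partial_1+\tilde a_i\partial_2)\,\phi\otimes\tilde\phi\Big](0,0)\Big|\le\mathcal E(v)\|\phi\|_*\|\tilde\phi\|_*.\tag{6}$$

Fix an integer $k_0\ge(2+\gamma)/(\gamma\wedge1)$ and put $G=(1+V/\nu)^3\mathcal E(V)$. When bounding moments of $G$ we may take $V$ to be Poisson$(\nu)$, since this distribution dominates the number of visits. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. The identity $\mathbb EV^k=\nu\mathbb E(V+1)^{k-1}$ and induction give
$$\|V\|_k\le\nu+k.\tag{7}$$

**Lemma 2** *Assume (A1)–(A3) and (S1)–(S3), and let $\lambda_0$ be within uniform distance $\delta$ of $\mathcal L$ on $[0,F]$. Then*
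$$\mathcal R(\hat S)\le\big(\mathbb E\|\Lambda_{\hat\theta}-\Lambda_{\theta_0}\|^2\big)^{1/2}\lesssim\delta+\|G\|_{k_0}^{1/2}\,r_{n,\nu}\log^2n.$$

*Proof.* The first inequality holds because $e^{-x}$ is 1-Lipschitz on $[0,\infty)$.

*Step 1: reduction.* Choose $\theta^*\in\Theta_n$ by approximating each component of $\theta_0$. The candidate baselines are uniformly Lipschitz, so $|\lambda_{\theta^*}(t)-\lambda_{\theta_0}(t)|\le\delta_1$ along every path, with $\delta_1\lesssim\delta+r_n$. Let $D_\theta=\Lambda_{\theta^*}-\Lambda_\theta$, which is a bounded predictable process. By (A1) and (3),
$$\mathbb E\psi(\theta,\theta^*)=\mathbb E\int_0^O\rho D_\theta\Big\{d\Lambda_{\theta_0}-d\Lambda_{\theta^*}+\tfrac12dD_\theta\Big\}\ge\tfrac14\|D_\theta\|^2-\delta_1\|D_\theta\|\ge\tfrac3{16}\|D_\theta\|^2-4\delta_1^2.$$

Define $Z=\max_\theta\{\|D_\theta\|^2/8-\mathbb P_n\hat\psi(\theta,\theta^*)\}$. By (5) and the antisymmetry of $\hat\psi$,
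$$\tfrac18\|D_{\hat\theta}\|^2-Z\le\mathbb P_n\hat\psi(\hat\theta,\theta^*)\le\max_\theta\mathbb P_n\hat\psi(\theta^*,\theta)\le Z.$$
Hence $\|D_{\hat\theta}\|^2\le16Z$. Moreover $Z\le4\delta_1^2+Z_1+Z_2$, where $\xi_\theta=(\hat\psi-\psi)(\theta,\theta^*)$ and
$$Z_1=\max_\theta\Big\{(\mathbb E-\mathbb P_n)\psi(\theta,\theta^*)-\tfrac1{16}\|D_\theta\|^2\Big\},\qquad Z_2=\max_\theta|\mathbb P_n\xi_\theta|.$$

*Step 2: the complete-data term.* The variables $\psi(\theta,\theta^*)$ are uniformly bounded. Since $N$ jumps at most once,
$$\mathbb E\Big(\int\rho D_\theta\,dN\Big)^2=\mathbb E\int_0^O\rho^2D_\theta^2\lambda_{\theta_0}\,dt\lesssim\|D_\theta\|^2.$$
The remaining part of $\psi$ is bounded by $C\int_0^O|D_\theta|dt$. Thus $\mathbb E\psi(\theta,\theta^*)^2\lesssim\|D_\theta\|^2$. Bernstein's inequality and a union bound give
$$\mathbb EZ_1\lesssim n^{-1}\log(2|\Theta_n|)\lesssim r_n^2\log^3n.$$

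*Step 3: increments of the visit noise.* Equip $\Theta_n$ with the metric
$$d(\theta,\bar\theta)=\|f-\bar f\|_\infty+\|g-\bar g\|_\infty+\|\lambda-\bar\lambda\|_*+\|\lambda'-\bar\lambda'\|_*.$$
Call a *block* the bracket in (6), with at most $V$ factors and with $\phi\in\{\lambda,\lambda'\}$ and $\tilde\phi\in\{1,\tilde\lambda,\tilde\lambda'\}$, multiplied by a fixed number in $[-1,1]$ and by at most three values of $f,g,\tilde f,\tilde g$. Some coefficients $a_i,\tilde a_i$ may be set to zero.

Each block is Lipschitz in $\theta$ and in $\tilde\theta$ with constant $C(1+V/\nu)\mathcal E(V)$. To see this, change its ingredients one at a time. Changing a multiplier or a baseline costs at most $C\mathcal E(V)d$ by (6). Changing one operator factor replaces it by a first-order derivative with coefficient at most $d/\nu$. By (6) and (S1) this costs at most $C\mathcal E(V)d/\nu$, and there are at most $V$ such factors.

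The statistic $\hat J$ is a sum of at most $V^2$ blocks of weight $\nu^{-2}$. Adding one visit has two effects. It creates at most $V$ new blocks of weight $\nu^{-2}$. It also inserts at most one factor $1+a\partial_1+\tilde a\partial_2$ into each old term, which changes that term by at most two blocks of weight $\nu^{-3}$.

Similarly, $\hat I$ is a sum of $V$ blocks of weight $\nu^{-1}$. An added visit changes it by one block of weight $\nu^{-1}$ and at most $V$ blocks of weight $\nu^{-2}$.

Therefore $\hat\psi(\cdot,\theta^*)$ is $CG$-Lipschitz, and its change under an added visit is $CG/\nu$-Lipschitz. The function $\psi(\cdot,\theta^*)$ is $C$-Lipschitz. Conditionally on $(\mu,O,\Delta)$, the visit intensity has total mass at most $\nu$. Lemma 1 and the Poincaré inequality now give $\mathbb E\xi_\theta=0$ and
$$|\xi_\theta-\xi_{\bar\theta}|\lesssim G\,d(\theta,\bar\theta),\qquad \|\xi_\theta-\xi_{\bar\theta}\|_2\lesssim\nu^{-1/2}\|G\|_2\,d(\theta,\bar\theta).\tag{8}$$

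*Step 4: chaining.* Consider $M$ centered functions with variances at most $\sigma^2$ and a common envelope $G_0$. Lemma 8 of [6] bounds the expected maximum of their absolute sample means by a constant times
$$\sigma\sqrt{\frac{\log(2M)}n}+\Big\|\max_{i\le n}G_{0,i}\Big\|_2\frac{\log(2M)}n.$$
The last norm is at most $n^{1/k_0}\|G_0\|_{k_0}$.

By the definition of $\mathcal G$ and (S2), the metric entropy of $(\Theta_n,d)$ at a scale $u\in[r_n/2,1]$ is at most $H(u)=C(u^{-\gamma}+u^{-1})\log^3n$. Also $\log|\Theta_n|\lesssim H(r_n)$, the diameter is bounded, and $\xi_{\theta^*}=0$.

Join $\theta^*$ to each $\theta$ through nets at the scales $u=2^{-j}$, $0\le j\le j_n$, with a final link to $\theta$ itself. Applying (8) at each level gives
$$\begin{aligned}\mathbb EZ_2&\lesssim\|G\|_{k_0}\sum_u\Big\{u\sqrt{\frac{H(u)}{n\nu}}+uH(u)\,n^{1/k_0-1}\Big\}\\&\lesssim\|G\|_{k_0}\Big\{\frac{1+r_n^{1-\gamma/2}}{\sqrt{n\nu}}+(1+r_n^{1-\gamma})\,n^{1/k_0-1}\Big\}\log^4n.\end{aligned}$$
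Since $n^{-1}=r_n^{2+\gamma}$ and $n^{1/k_0}\le r_n^{-(\gamma\wedge1)}$, the last expression in braces is $O(r_{n,\nu}^2)$. Combining the four steps with $\|\Lambda_{\theta^*}-\Lambda_{\theta_0}\|\le\delta_1$ proves the lemma. ∎

### A.2 Proof of Theorem 1

We use de la Vallée Poussin means of periodic functions. They are uniformly bounded operators in the supremum norm and commute with differentiation. At order $K$ they approximate a $\beta$-Hölder function with error $O(K^{-\beta})$.

Extend each element $\lambda$ of the net to $[-2F,2F]$ with bounded Hölder norm, and apply such a mean to $x\mapsto\lambda(2F\cos x)$. The result is an algebraic polynomial in $u=2F\cos x$ of degree at most $K$. It has error $O(K^{-\beta})$, and its first two derivatives are bounded on $[-F,F]$.

Let $\|\cdot\|_*$ be the supremum norm on $[-F,F]$, so that (S1) holds. The net has log-cardinality $O(r_n^{-1/\beta})=O(r_n^{-\gamma})$. A bounded subset of $C^2$ has entropy $O(1/u)$ in the $C^1$ norm. This gives (S2).

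The coefficients of the operator in (6) are dominated in absolute value by those of $\exp\{(Fv/\nu)(\partial_1+\partial_2)\}$. For $\phi=\sum c_ju^j$ and $\tilde\phi=\sum\tilde c_ju^j$, the left side of (6) is therefore at most
$$\Big\{\sum_j|c_j|(Fv/\nu)^j\Big\}\Big\{\sum_j|\tilde c_j|(Fv/\nu)^j\Big\}.\tag{9}$$
Expansion in Chebyshev polynomials gives $\sum|c_j|F^j\le3^{K+1}\|\phi\|_*$. Thus (S3) holds with $\mathcal E(v)=9^{K+1}(1+v/\nu)^{2K}$, and (7) gives $\|G\|_{k_0}\le(CK)^{2K+3}$.

Take $K=\lceil c\log n/\log\log n\rceil$, so that $\|G\|_{k_0}\le n^{3c}$ for large $n$. We have $r_{n,\nu}\le r_n+n^{-1/4}$ and $\delta\lesssim K^{-\beta}+r_n$. For small $c$, Lemma 2 proves the first claim.

The sets $\Theta_n$ have a totally bounded union in the uniform metric, by (S1) and the definition of $\mathcal G$. On its compact closure, the functions $\theta\mapsto\|\Lambda_\theta-\Lambda_{\theta_0}\|$ and $\theta\mapsto\|\lambda_\theta-\lambda_{\theta_0}\|$ are continuous and have the same zero set. The first is bounded away from zero outside any neighborhood of that set. By Lemma 2, its value at $\hat\theta$ tends to zero in probability. The second claim follows. ∎

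### A.3 Proof of Theorem 2

**Part (a).** Extend the elements of the net to $4F$-periodic functions with bounded Hölder norm. Take de la Vallée Poussin means with angular frequencies at most $K$, and let $\|\cdot\|_*$ be the supremum norm on $\mathbb R$. As above, (S1) and (S2) hold and $\delta\lesssim K^{-\beta}+r_n$.

On trigonometric polynomials, the operator in (6) equals translation by $(\sum a_i,\sum\tilde a_i)$ composed with $M(\partial_1,\partial_2)$, where
$$M(z_1,z_2)=\prod_{i\le v}(1+a_iz_1+\tilde a_iz_2)\,e^{-a_iz_1-\tilde a_iz_2}.$$
Every complex $w$ satisfies $|(1+w)e^{-w}|\le e^{|w|^2/2}$. Hence $|M|\le\exp(8F^2K^2v/\nu^2)$ when $|z_1|,|z_2|\le2K$. By Cauchy's estimate, the coefficient of $z_1^jz_2^l$ is at most $(2K)^{-j-l}$ times this bound.

Bernstein's inequality for trigonometric polynomials gives $\|\phi^{(j)}\|_*\le K^j\|\phi\|_*$. Summing over $j$ and $l$ yields (S3) with
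$$\mathcal E(v)=4\exp(8F^2K^2v/\nu^2).$$
For $K\le\nu$, the Poisson moment generating function, (7) and the Cauchy–Schwarz inequality give $\|G\|_{k_0}\lesssim e^{CK^2/\nu}$. Lemma 2 now proves (a).

**Part (b).** Use Taylor polynomials of degree $K=\lceil C\log n\rceil$, with $C$ so large that the truncation error on $[0,F]$ is at most $r_n/4$. Fix $R_1\in(F,R)$ and put $\|\phi\|_*=\sum|c_j|R_1^j$. Cauchy's estimate gives (S1). Condition (S2) follows from the volume bound for bounded subsets of a normed space of dimension $K+1$.

By (9), we may take $\mathcal E(v)=\{1\vee(Fv/(R_1\nu))\}^{2K}$. By (7),
$$\mathbb E\,\mathcal E(V)^{2k_0}\le1+\Big\{\frac F{R_1}\Big(1+\frac{4k_0K}\nu\Big)\Big\}^{4k_0K}.$$
This is at most 2 when $\nu\ge4k_0K/(R_1/F-1)$. In that case $\|G\|_{k_0}\lesssim1$, and Lemma 2 applies.

**Part (c).** For $\mathcal B_{\exp}$, use Taylor polynomials as in (b), with $\|\phi\|_*=\max_j|\phi^{(j)}(0)|R^{-j}$. Condition (S1) holds by definition, and (S2) holds as in (b). By (9) we may take $\mathcal E(v)=\exp(2RFv/\nu)$. Thus $\|G\|_{k_0}\lesssim1$ for all $\nu\ge1$.

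In the Cox submodel, use the supremum norm on $[0,F]$. The net has uniformly Lipschitz first derivatives and satisfies (S2). The statistics contain no operator factors, and adding a visit leaves their old terms unchanged. The proof of Lemma 2 therefore applies with $\mathcal E=1$ and $\delta=r_n$. ∎

### A.4 Proof of Theorem 3

In each construction, the path is drawn first and the event and censoring times are then generated from the stated hazards. Thus (A1) holds. Censoring occurs only at time 1, except in part (d). By (A5), $\mathcal H$ contains the logarithms of the functions $1$, $\frac12+x_1$ and $1\pm(x_2-\frac12)$. Unused coordinates of the readings are constant.

All hazards are bounded, so $\mathbb P(O=1\mid\mu)$ is bounded below. We use Le Cam's two-point bound [20] in the following form. Suppose that the sample distributions of two populations are within total variation $1/2$, and that both path distributions dominate $Q/2$ for some distribution $Q$. Then the minimax risk is at least a constant times the $L^2(Q\otimes dt)$ distance between their cumulative hazards.

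**Part (a): the term $r_n$.** Take $\lambda_0=1$, $h_1=0$, and a constant, exactly read trajectory that is uniform on $[0,1]^p$. Reveal the trajectory to the statistician.

For small $\epsilon$, the proof of Theorem 3 in [14] constructs an order of $\epsilon^{-\gamma}$ bumps with disjoint supports. Each has height $O(\epsilon)$ and squared $L^2$ norm of order $\epsilon^{2+\gamma}$, and all their subset sums belong to $\mathcal H$. Let $h_2$ range over these sums.

Switching one bump moves a subject's distribution by $O(\epsilon^{2+\gamma})$ in squared Hellinger distance. It moves the survival function, on the support of that bump, by a squared $L^2$ distance of order $\epsilon^{2+\gamma}$. Assouad's lemma [20] with $\epsilon=cr_n$ gives the bound $r_n$.

**Part (a): the term $(n\nu)^{-1/4}$.** Take $\lambda_0=1$ and $h_1=0$, and let $\zeta$ be a random sign. At all times, let the second coordinate of a reading be Bernoulli with mean $(1+s\zeta)/2$. The two hypotheses are $g_\pm(x)=1\pm(x_2-\frac12)$, with hazards $1\pm s\zeta/2$.

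Extend the visits to all of $[0,1]$, and let $P_\pm$ be their distribution given $\zeta=\pm1$. Let $Q_\pm$ be the distribution of $(O,\Delta)$ under the hazard $1\pm s/2$. The two distributions of a subject's data are $\frac12(P_+\otimes Q_\pm+P_-\otimes Q_\mp)$.

For densities $p$ and $q$, the divergence $\tau(p,q)=\int(p-q)^2/(p+q)$ is within a factor of two of the squared Hellinger distance. Both the difference and the sum of our two densities factorize. Their divergence is therefore
$$\tfrac12\tau(P_+,P_-)\,\tau(Q_+,Q_-)\lesssim\nu s^2\cdot s^2.$$
With $s=c(n\nu)^{-1/4}$ and $c$ small, the sample distributions are within total variation $1/4$. The cumulative hazards differ in absolute value by $st$, which proves the bound.

**Parts (b) and (c).** We hide the phase of an oscillation in the baseline. For (b), set $q=0$.

*Step 1: construction.* Let $m=\lceil2\bar\nu\rceil$, $\ell=\lceil2\log_2n\rceil$ and $m_0=\lfloor m/(2\ell)\rfloor$. Fix a nonzero smooth function $0\le\varphi\le1$ supported in $(0,1)$. With $\zeta_j$ independent and uniform on $[-1,1]$, define
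$$X_1(t)=\tfrac12+c_qm^{-q}\sum_{j=1}^m\zeta_j\,\varphi(4mt-j+1).$$
Choose $c_q\le1/2$ so that the first $q$ derivatives of $X_1$ are bounded by one. The bumps occupy $m$ equal cells of $[0,1/4]$. Readings are exact, and $f(x)=\frac12+x_1$. For $t\ge1/4$ the clock equals $t+Z$, where
$$Z=b\sum_j\zeta_j,\qquad b\asymp m^{-q-1},\qquad mb\le1/8.$$
Set $K=7/(b\sqrt{m_0})$, so that $K\asymp(m^{2q+1}\log n)^{1/2}$.

Put $\sigma=1+\eta/4$. Choose a Gevrey cutoff $\chi$ that equals 0 on $(-\infty,1/2]$, equals 1 on $[5/8,\infty)$, and satisfies $|\chi^{(j)}|\le C^{j+1}(j!)^\sigma$. The two baselines are
$$\lambda_\pm(u)=1\pm\epsilon\chi(u)\cos(Ku),\qquad\epsilon=cK^{-\beta}.$$
Both belong to $\mathcal B_\beta$ when $c$ is small.

For (b), take $X_2(t)=\frac12+\frac12\cos(Kt)$ and $g(x)=\frac12+x_2$. For (c), take $g=f$. In either case $g(X(t))$ equals a deterministic function $\bar g(t)$ for $t\ge1/4$. The cumulative hazard at time $1/4$ is $c_0+c_1Z$, with $c_0$ bounded and $c_1\in\{0,1\}$.

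*Step 2: the likelihood.* Given the path, the two hazards agree up to time $1/4$. For $O=t>1/4$, consider the density of $(O,\Delta)$ with respect to Lebesgue measure on $\{\Delta=1\}$ plus a unit atom at $(1,0)$. It equals $\Phi(Z,KZ)$ under $\lambda_+$ and $\Phi(Z,KZ+\pi)$ under $\lambda_-$, where
$$\Phi(z,y)=A_t(z,y)^\Delta\exp\Big\{-c_0-c_1z-\int_{1/4}^tA_v(z,y)\,dv\Big\},$$
$$A_v(z,y)=\bar g(v)\{1+\epsilon\chi(v+z)\cos(Kv+y)\}.$$

For a function $\Phi(z,y)=\sum_{k\in\mathbb Z}\Phi_k(z)e^{iky}$, define the norm
$$\sum_k\omega_k,\qquad\omega_k=\sum_{j\ge0}\frac{\varrho^j}{(j!)^\sigma}\sup_{|z|\le1/8}|\Phi_k^{(j)}(z)|.$$
By the Leibniz rule this norm is submultiplicative. For a small fixed $\varrho>0$, the functions $A_v$ have bounded norm, uniformly in $v$ and $K$. The same is then true of $\Phi$, uniformly in $t$ and $\Delta$. With $\Gamma=\ell^\sigma/\varrho$, we obtain
$$\sum_k\omega_k\lesssim1,\qquad|\Phi_k^{(j)}(z)|\le\omega_k\Gamma^j\quad(j\le\ell,\ |z|\le1/8).\tag{10}$$
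Since $K\gtrsim\ell^{1+\eta/2}$, we have $K\ge28\Gamma$ for large $n$.

*Step 3: averaging over unvisited cells.* Extend the visit times to $[0,1]$. Reveal them, together with $\zeta_j$ for every visited cell. Each cell is unvisited independently with probability at least $e^{-1/4}>3/4$. By Hoeffding's inequality, at least $m/2$ cells are unvisited, except with probability at most $e^{-m/8}$.

On this event, select $\ell$ disjoint groups of $m_0$ unvisited cells, and reveal all the other $\zeta_j$. Then $Z=z_0+Z_1+\dots+Z_\ell$, where $z_0$ is known and the $Z_i$ are independent and identically distributed. The inequality $|\sin y/y|\le(1+y^2/3)^{-1/2}$ gives, for every integer $k\ne0$,
$$|\mathbb Ee^{ikKZ_1}|\le\Big(1+\frac{49}{3m_0}\Big)^{-m_0/2}\le\frac14.$$
Also $\mathbb E|Z_1|\le b\sqrt{m_0}=7/K$.

Consider the operator $T\phi(z)=\mathbb E\{\phi(z+Z_1)e^{ikKZ_1}\}$, which commutes with differentiation. The mean value theorem gives
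$$|T\phi|\le\tfrac14\sup|\phi|+\frac7K\sup|\phi'|.$$
So each application of $T$ halves the bounds in (10), at the cost of one order of derivative. All arguments stay in $[-1/8,1/8]$, because $|z_0|+\ell m_0b\le mb$. After $\ell$ applications, the conditional mean of $\Phi_k(Z)e^{ikKZ}$ has modulus at most $2^{-\ell}\omega_k$.

The difference between the two densities is $2\sum_{k\text{ odd}}\Phi_k(Z)e^{ikKZ}$. Its conditional mean is therefore $O(2^{-\ell})$. The sample distributions are within total variation $n(e^{-m/8}+Cn^{-2})$, which tends to zero.

*Step 4: separation.* For $t\in[3/4,1]$ we have $\chi(t+Z)=1$. On this interval the cumulative hazards differ by a quantity not depending on $t$, plus
$$2\epsilon\int_{3/4}^t\bar g(v)\cos(Kv+KZ)\,dv.$$

In (b), $\bar g(v)=1+\frac12\cos(Kv)$, so this expression equals $\frac\epsilon2(t-\frac34)\cos(KZ)+O(\epsilon/K)$. The bound on the characteristic function in Step 3 gives $\mathbb E\cos^2(KZ)\ge3/8$. The $L^2$ distance is thus at least a constant times $\epsilon\asymp K^{-\beta}$.

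In (c), $\bar g=1$, and the part depending on $t$ is $(2\epsilon/K)\sin(Kt+KZ)$. The distance is at least a constant times $K^{-\beta-1}$. The two-point bound proves both claims.

**Part (d).** Let $m$ be the least integer with $\mathbb P\{\mathrm{Poisson}(\nu)\ge m\}\le1/(4n)$. For $m>\nu$ this tail is at most $(e\nu/m)^m$. Hence $\nu=o(\log n)$ implies $m=o(\log n)$.

Give each subject a latent value $\zeta\in[1/2,3/2]$. At all times, let the first coordinate of a reading be Bernoulli with mean $\zeta-\frac12$. Take $f(x)=\frac12+x_1$ and $g=1$, so that the clock is $\zeta t$.

There is a unique polynomial $P$ of degree less than $2m$ with
$$\int_{1/2}^{3/2}\zeta^jP(\zeta)\,d\zeta=1(j\ge m)\int_{1/2}^{3/2}\zeta^jd\zeta,\qquad0\le j<2m.$$
Expand $P$ in the orthonormal Legendre polynomials of this interval. Their monomial coefficients and supremum norms grow at most exponentially in the degree. Thus $\|P\|_\infty\le C^m$ for some $C\ge1$. Put $\epsilon=C^{-m}/2$.

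For $i=0,1$, let $\zeta$ have density $\pi_i=1+i\epsilon P\ge1/2$, and take the baseline
$$\lambda_{[i]}(u)=1+\frac{(u/R)^m}{1+i\epsilon}\in\mathcal B_{\rm an}.$$
Before time 1, let the censoring hazard be $2-\lambda_{[i]}(\zeta t)\ge0$. The total exit hazard is then 2, so $O$ is independent of $\zeta$ and has the same distribution under both hypotheses. For $t<1$ we have $\mathbb P(\Delta=1\mid O=t,\zeta)=\lambda_{[i]}(\zeta t)/2$.

If $V<m$, the conditional probability of any sequence of readings is a polynomial $A(\zeta)$ of degree less than $m$. By the definition of $P$, neither
$$\int A(\zeta)\,\pi_i(\zeta)\,d\zeta\qquad\text{nor}\qquad\int A(\zeta)\,\lambda_{[i]}(\zeta t)\,\pi_i(\zeta)\,d\zeta$$
depends on $i$. The two distributions of a subject's data therefore coincide on $\{V<m\}$, and the sample distributions are within total variation $1/4$.

The cumulative hazards differ by
$$\frac{\epsilon}{1+\epsilon}\Big(\frac\zeta R\Big)^m\frac{t^{m+1}}{m+1}.$$
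Its $L^2$ norm is at least $c^m=n^{-o(1)}$, which proves (d).

**Exact readings.** Only the second construction in (a) and the construction in (d) use noisy readings. In each, $\mu_t$ does not depend on $t$. Fix $n$ and $\nu$. Replace $\mu$ by an exactly read trajectory that is constant on $M$ equal cells, with values drawn independently from $\mu$. In (d), keep the censoring hazard equal to 2 minus the event hazard.

As $M\to\infty$, the clock and the cumulative hazard converge uniformly, in probability, to their values under $\mu$. The values of the trajectory at finitely many distinct times are eventually independent draws from $\mu$. By bounded convergence, the density of the observed data converges almost everywhere, and Scheffé's lemma gives convergence in total variation. The separation between the hypotheses also converges. The two path distributions remain equal in (a), and their density ratio remains at least $1/2$ in (d). The two-point bound applies for large $M$.

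**Other schedules.** The bound $r_n$ was proved with the trajectory revealed, so it holds for every schedule. In the two constructions with Bernoulli readings, reveal $\lfloor\nu\rfloor$ independent readings per subject. These suffice to simulate any schedule with at most $\nu$ visits. The bound $\tau(P_+,P_-)\lesssim\nu s^2$ still holds, and in (d) we take $m=\lfloor\nu\rfloor+1$.

In (b) and (c), run the schedule as if the subject remained under observation until time 1. It visits at most $\nu\le m/2$ cells. Given the visit times and the revealed $\zeta_j$, the remaining $\zeta_j$ are still independent and uniform. Step 3 therefore applies with no exceptional event. ∎
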